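# Which models can support a Bayesian "sandwich" estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szpiro, Rice and Lumley showed that a saturated Bayesian model gives posterior standard deviations that agree with the Huber–White sandwich estimator. We determine how much of that flexibility is needed. We allow any proper prior on fully supported distributions over a compact sample space, provided the target has finite prior variance. The prior need not be smooth, dominated or finite-dimensional. We ask that its posterior mean and covariance match the frequentist analysis along every sequence of data sets with a fully supported limit.

For linear, logistic and log-linear regression with bounded count outcomes, under mild positivity and design conditions, a model is the support of such a prior if and only if it is closed under exponential tilting by the estimating functions and their products. For binary logistic regression the only such model is the set of all distributions, whereas eleven parameters suffice for a least-squares trend in one covariate. With discrete covariates, the same numbers of parameters are needed merely for moment-based credible intervals to have at least nominal asymptotic coverage. For a replicated fixed design, even least squares requires a saturated mean.

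## 1. Introduction

A Bayesian regression analysis makes assumptions about three things: the mean of the outcome, its variation around that mean, and the distribution of the covariates. When these assumptions are right, posterior standard deviations are also valid large sample standard errors. When they are wrong, the posterior settles on the closest distribution in the model [Berk (1966)], and its spread generally differs from the sampling variability [Kleijn and van der Vaart (2012)]. The frequentist remedy is to define the target by an estimating equation and to report sandwich standard errors [Huber (1967); White (1980)].

Szpiro, Rice and Lumley (2010), hereafter SRL, gave a Bayesian counterpart, motivated by the trend of health care costs with age. They treat the trend as a functional of the data-generating distribution and report its ordinary posterior mean and standard deviation. For discrete covariates they leave the mean, the variance and the covariate distribution unrestricted, and they recover the sandwich. For continuous covariates they use splines. They close by proposing that more structured priors might improve on the sandwich in small samples.

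This raises a basic question: which restrictions can a Bayesian impose without losing model-robustness? Dirichlet priors, which impose none, are known to give sandwich inference [Chamberlain and Imbens (2003); Lyddon, Holmes and Walker (2019)]. Other proposals change the likelihood or the reporting rule [Royall and Tsou (2003); Müller (2013); Frazier, Drovandi and Kohn (2023); Li and Rice (2024)].

The closest earlier results concern smooth parametric models. Gouriéroux, Monfort and Trognon (1984) characterize the working likelihoods that consistently estimate a correctly specified mean. Battey and Reid (2024) study consistency when a nuisance component is wrong. Kent (1982) gives conditions for likelihood ratio tests to be robust, and Müller and Norets (2025) augment a model to protect against local misspecification. We know of no converse to SRL's theorems that applies to general priors.

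In this paper we prove such a converse, on compact sample spaces. For a general convex analytic loss, we show that the support of a prior that matches the sandwich is invariant under two explicit families of flows. For the three standard regression links, with bounded count outcomes and conditions stated in Section 3, we identify the invariant sets exactly, and we construct a matching prior on each. Matching is required for all large data sets in the sense of Section 2.2. For discrete data we also obtain a lower bound from frequentist coverage alone.

Section 2 gives notation and definitions. Section 3 contains the main results, for random covariates. Section 4 treats a fixed design matrix, frequentist coverage and point estimation. Section 5 gives examples and Section 6 is a discussion. All proofs are in the Supplement.

## 2. Notation and definitions

### 2.1. Target of inference

Observations take values in a compact metric space $Z$. Distributions carry the weak topology, $C(Z)$ carries the supremum norm, and $Pf=\int f\,dP$. Let $\mathcal P$ be the set of distributions whose support is all of $Z$. The *tilt* of a distribution $q$ by $g\in C(Z)$ is
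$$dq_g=e^g\,dq\,/\,q(e^g).$$

Let $\rho_b(z)$ be a loss that is convex in $b\in\mathbb R^m$, with $b\mapsto\rho_b\in C(Z)$ real analytic. Put $\psi_b=-\nabla\rho_b$ and $a_b=\nabla^2\rho_b$. We assume that for each $P\in\mathcal P$ the equation $P\psi_b=0$ has a root $\beta=\beta(P)$, and that
$$A_P=Pa_\beta,\qquad B_P=P\psi_\beta\psi_\beta^t$$
are positive definite. The target is $\beta(P)$, and the sandwich is
$$S(P)=A_P^{-1}B_PA_P^{-1}.$$
These quantities are continuous on a neighborhood of $\mathcal P$. If $P_n$ is the empirical distribution, the frequentist analysis reports $\beta(P_n)$ with covariance $S(P_n)/n$.

Our main case is the *regression setting*. Here $z=(x,y)$ and $Z=\mathcal X\times\{0,\ldots,R\}$ with $R\ge1$. The compact set $\mathcal X$ spans $\mathbb R^m$, and its points have first coordinate 1. Covariates may be discrete or continuous. We take
$$\psi_b(x,y)=x\{y-\mu(x^tb)\},\qquad \mu(t)=t,\quad e^t\quad\text{or}\quad Re^t/(1+e^t).$$
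The assumptions above hold, since the risk is strictly convex and coercive under every $P\in\mathcal P$. The identity link gives SRL's linear trend.

Let $\mathcal H_k$ be the polynomials of degree at most $k$, regarded as functions on $\mathcal X$. The design is *irreducible* if the only $\ell\in\mathcal H_1$ with $\ell\mathcal H_1\subset\mathcal H_1$ are constants. This excludes regressions that split into separate fits on subgroups. With one covariate and an intercept, it means that the covariate takes at least three values.

### 2.2. Bayesian inference

A *prior* $\pi$ is the law of a random distribution $Q\in\mathcal P$ with $E|\beta(Q)|^2<\infty$. It does not depend on $n$. Given $Q$, the observations are modeled as independent draws from $Q$. The *model* $M$ is the support of $\pi$ in the compact space of all distributions on $Z$. As in SRL, we report
$$\hat\beta=E\{\beta(Q)\mid z_1,\ldots,z_n\},\qquad \hat\Sigma=\operatorname{Cov}\{\beta(Q)\mid z_1,\ldots,z_n\}.$$

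Consider sequences of data sets with sizes tending to infinity and $P_n\to P\in\mathcal P$. For each $n$, a set of data of prior predictive probability zero may be discarded. We call $\pi$

- *consistent* if $\hat\beta\to\beta(P)$ along every such sequence;
- *conservative* if, in addition, $n\hat\Sigma$ is bounded and all its limit points are at least $S(P)$ in the positive semidefinite order;
- a *sandwich prior* if it is consistent and $n\hat\Sigma\to S(P)$ along every such sequence.

Thus a sandwich prior agrees with the frequentist analysis on all large data sets, locally uniformly in the empirical distribution. This is stronger than agreement almost surely under random sampling. We return to the difference in Section 4.2.

## 3. Random covariates

For $u\in\mathbb R^m$ and $P\in\mathcal P$, with $\beta=\beta(P)$, define two functions on $Z$:
$$V_u(P)=u^t\psi_\beta,\qquad W_u(P)=(u^t\psi_\beta)^2-u^tB_PA_P^{-1}a_\beta u. \tag{1}$$
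Tilting by $V_u$ moves the target as efficiently as possible. The resulting paths are versions of the universal least favorable submodels of van der Laan and Gruber (2016). Tilting by $W_u$ enlarges the meat of the sandwich relative to the bread.

**Theorem 1.** *In the general setting of Section 2, let $q\in M\cap\mathcal P$. Let $g_t$ be a continuously differentiable path in $C(Z)$ with $g_0=0$, and put $P_t=q_{g_t}$.*

*(a) If $\pi$ is consistent and $\dot g_t=V_u(P_t)$, then $P_t\in M$ for all $t$.*

*(b) If $\pi$ is conservative and $\dot g_t=W_u(P_t)$, then $P_t\in M$ for $t\ge0$.*

*(c) If $\pi$ is a sandwich prior, the conclusion of (b) holds for all $t$.*

Nothing is assumed about the shape of $M$. Since the flows do not commute, composing them produces many further directions. To describe these, let $\mathcal V$ be the closed linear span in $C(Z)$ of the constants and all entries of $\psi_b$ and $\psi_b\psi_b^t$, $b\in\mathbb R^m$. In the regression setting, differentiation in $b$ and the Weierstrass theorem give
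$$\mathcal V=\begin{cases}\mathcal H_4+y\,\mathcal H_3+y^2\mathcal H_2,&\text{identity link},\\ C(\mathcal X)+y\,C(\mathcal X)+y^2\mathcal H_2,&\text{log or logit link}.\end{cases}$$
Call $q\in\mathcal P$ *positive* if its conditional probabilities $q(y\mid x)$ are bounded away from zero. Our main result is the following.

**Theorem 2.** *Consider the regression setting with an irreducible design. Let $M$ be a nonempty closed set of distributions whose positive members are dense in it.*

*(a) $M$ is the support of a sandwich prior if and only if*
$$q_g\in M\quad\text{for all }q\in M\text{ and }g\in\mathcal V. \tag{2}$$
*When (2) holds, the prior can be chosen so that the posterior of $\sqrt n\{\beta(Q)-\beta(P_n)\}$ tends to $N(0,S(P))$, together with its first two moments, whenever $P_n\to P\in\mathcal P$.*

*(b) Suppose $M$ is the support of a conservative prior and $q\in M$ is positive. Then every bounded linear map from $\mathcal V$ onto $\mathbb R^d$ sends $\{g\in\mathcal V:q_g\in M\}$ to a set with nonempty interior.*

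The prior in (a) gives credible intervals with asymptotically exact coverage under every $P\in\mathcal P$. Part (b) says that accepting wider intervals saves no parameters. In particular, when $\mathcal V$ is finite-dimensional, $M$ must contain an open subset of an exponential family of dimension $\dim\mathcal V-1$.

For a binary outcome and the log or logit link, $\mathcal V=C(Z)$. The tilts of one fully supported distribution are then dense among all distributions. The proof of necessity treats each positive $q$ separately, so we obtain the following.

**Corollary.** *For binary logistic or log-linear regression with an irreducible design, a sandwich prior whose support contains one positive distribution has full support.*

## 4. Extensions

### 4.1. Fixed design matrix

Let $\xi_1,\ldots,\xi_K$ be distinct vectors that span $\mathbb R^m$ and have first coordinate 1. Suppose $n$ outcomes are observed at each. Outcomes may now lie in any compact set $\mathcal Y\subset\mathbb R$ with at least two points.

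Treat one replicate $z=(y_1,\ldots,y_K)\in\mathcal Y^K$ as an observation, take $\rho_b=\frac12\sum_k(y_k-\xi_k^tb)^2$, and consider priors on product distributions. Then $\beta$ is SRL's fixed-design trend. Write $\phi_k$ and $\sigma_k^2$ for the mean and variance of $y_k$. In the definitions of Section 2.2, replace $S$ by the fixed-design sandwich
$$S^\dagger(P)=\Big(\sum_k\xi_k\xi_k^t\Big)^{-1}\Big(\sum_k\sigma_k^2(P)\,\xi_k\xi_k^t\Big)\Big(\sum_k\xi_k\xi_k^t\Big)^{-1}.$$

**Theorem 3.** *Let $M$ be a nonempty closed set of product distributions with $M\cap\mathcal P$ dense in $M$. Both parts of Theorem 2 hold for the replicated fixed design, with $S^\dagger$ for $S$, with "$q\in\mathcal P$" for "$q$ is positive," and with $\mathcal V$ replaced by*
$$\mathcal V^\dagger=\Big\{c+\sum_k\alpha_ky_k+\sum_kp(\xi_k)y_k^2:\ c\in\mathbb R,\ \alpha\in\mathbb R^K,\ p\in\mathcal H_2\Big\}.$$

So the saturated mean used in SRL's fixed-design theorem is necessary here, even for conservative inference. A saturated variance is not: at most $m(m+1)/2$ further parameters are needed.

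### 4.2. Frequentist coverage

For discrete data, the lower bounds follow from ordinary coverage. Neither uniformity nor boundedness of $n\hat\Sigma$ is needed. Here 1.96 stands for $\Phi^{-1}(0.975)$.

**Theorem 4.** *Let $Z$ be finite. Suppose that, for Lebesgue-almost every $P$ and every $c\in\mathbb R^m$, independent sampling from $P$ gives*
$$\liminf_{n\to\infty}\Pr\big\{|c^t\hat\beta-c^t\beta(P)|\le1.96\,(c^t\hat\Sigma c)^{1/2}\big\}\ge0.95 .$$
*Then the conclusions of Theorem 1(a) and (b) hold. In the regression setting with an irreducible design, so does the conclusion of Theorem 2(b).*

Consequently, any prior whose support has too small a dimension undercovers, for some contrast, on a set of distributions of positive measure.

### 4.3. Point estimation alone

Part of the required flexibility is forced before standard errors are considered at all.

**Theorem 5.** *Consider binary logistic regression on one covariate and an intercept. Suppose $\pi$ is consistent and $M$ contains a positive $q$ whose log odds are not linear in $x$. Then $q_g\in M$ for every $g\in C(\mathcal X)+y\mathcal H_1$. In particular, the prior for the covariate distribution has full support.*

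## 5. Examples

Table 1 gives the smallest model dimension for a regression on one covariate and an intercept. Each entry is attained by a sandwich prior, and no conservative prior can use fewer parameters.

**Table 1.** *Parameters required when the covariate takes $K\ge5$ values*

| Target | Covariates | Outcome values | Parameters |
|---|---|---|---|
| Least squares | Random | $0,\ldots,R$ with $R\ge2$ | $11$ |
| Least squares | Fixed | At least three | $K+3$ |
| Logistic | Random | $0,1$ | $2K-1$ |
| Log-linear | Random | $0,\ldots,R$ with $R\ge2$ | $2K+2$ |

Consider the trend of costs with age, with costs recorded in whole dollars up to some maximum. If age is random, an eleven-parameter exponential family is fully model-robust, whether age is discrete or continuous. If the design is fixed and replicated, every age needs its own mean. It then suffices to use Normal-shaped densities on the outcome range, with a precision that is quadratic in age.

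The Corollary also rules out infinite-dimensional priors. Consider logistic regression on a covariate that ranges over an interval, with a prior on positive distributions. Suppose that $Q(y=1\mid x)-1/2$ almost surely changes sign at most $N$ times. This covers monotone curves, unimodal curves and splines with a bounded number of knots.

Choose $N+2$ nonnegative continuous bumps $f_j$ with disjoint, ordered supports. The distributions with $(-1)^jQ\{f_j(y-1/2)\}>0$ for all $j$ form a nonempty open set of prior probability zero. Hence this is not a sandwich prior, however the covariates are modeled.

## 6. Discussion

The main contribution of this paper is an exact description of the models that can carry a Bayesian sandwich estimator, in the settings of Theorems 2 and 3. The estimating function determines a space of directions in which the model must be free. Any restriction that leaves those directions free is compatible with model-robustness.

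This gives a precise form to SRL's proposal to use structured priors. Shrinkage toward a simple model remains possible, and the priors constructed below can shrink as strongly as desired. Excluding the required directions is not possible. Whether such shrinkage improves small-sample performance is a separate question, which we have not addressed.

The results have several limits.

- They describe supports, so a particular prior on a permitted support may still fail.
- They concern exact asymptotic agreement, and do not measure the error of a model that nearly satisfies (2).
- Compactness excludes the untruncated Normal likelihood used by SRL.
- For continuous covariates, we do not know whether agreement only almost surely under random sampling forces the same conclusions.
- For other losses, Theorem 1 and the sufficiency of (2) still hold, but we have not identified the invariant sets.

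## Supplement: Proofs of theorems

Write $D(P)=\min_{q\in M}\mathrm{KL}(P\|q)$, and call a minimizer a *projection* of $P$. Projections exist because $M$ is compact and $\mathrm{KL}$ is lower semicontinuous. If $P\in\mathcal P$ and $D(P)<\infty$, every projection dominates $P$ and so lies in $\mathcal P$.

### S1. The posterior variance outside the model

**Lemma 1.** *Let $P\in\mathcal P$ with $D(P)<\infty$, and let $q$ be a projection of $P$. If $\pi$ is consistent, then $\beta(q)=\beta(P)$. If $\pi$ is conservative, then*
$$c^tA_P^{-1}B_qA_q^{-1}c\ \ge\ c^tS(P)c\qquad\text{for all }c, \tag{3}$$
*with equality for a sandwich prior. The same holds if $S$ is replaced throughout by another continuous matrix function.*

*Proof.* We may assume that the projection is unique. Indeed, put $P_s=sP+(1-s)q$ for $0<s<1$. Then
$$\mathrm{KL}(P_s\|q')=s\,\mathrm{KL}(P\|q')+(1-s)\,\mathrm{KL}(q\|q')-C_s,$$
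where $C_s$ is finite and does not depend on $q'$. So $q$ is the unique projection of $P_s$, and we can let $s\uparrow1$ at the end.

Write $D=D(P)$. Let $\mathbb P$ and $E$ refer to the Bayesian joint law of $Q,z_1,z_2,\ldots$.

*Step 1: localization.* This is a large deviation argument for exchangeable sequences; compare Dinwoodie and Zabell (1992).

Let $O$ be an open neighborhood of $P$ and let $\tau>0$. Truncate $dP/dq$ above and below and approximate it boundedly by continuous functions. This gives $g\in C(Z)$ with $q_g\in O$ and $\mathrm{KL}(q_g\|q)<D+\tau$. Both conditions are open in $q$, so they hold for $Q$ with positive prior probability. Sanov's lower bound and Fatou's lemma give
$$\liminf n^{-1}\log\mathbb P(P_n\in O)\ge-D.$$
We can therefore choose neighborhoods $O_n$ shrinking to $P$ with $\mathbb P(P_n\in O_n)\ge e^{-nD-o(n)}$.

Let $U$ be an open neighborhood of $q$. For some $\delta>0$, we have $\mathrm{KL}(P\|q')>D+2\delta$ on the compact set $M\setminus U$. For each such $q'$, the Donsker–Varadhan formula gives $g\in C(Z)$ with
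$$Pg-\log q'(e^g)>D+2\delta.$$
This inequality persists near $(P,q')$. Chernoff's bound and a finite subcover give $Q^n(P_n\in O_n)\le e^{-n(D+2\delta)}$ for large $n$, uniformly over $Q\in M\setminus U$. Hence, for large $n$,
$$E\big[(1+|\beta(Q)|^2)1\{Q\notin U\}\ \big|\ P_n\in O_n\big]\le e^{-\delta n}. \tag{4}$$
Conditionally on $P_n\in O_n$, it follows that $\hat\beta\to\beta(q)$ in probability. Consistency then gives $\beta(q)=\beta(P)$. Call this value $b$.

*Step 2: adding observations.* Now let $\pi$ be conservative. We add data that push the estimate in a chosen direction, and compute the displacement in two ways.

Let $E_i$, $\hat\beta_i$ and $\hat\Sigma_i$ refer to the posterior after $i$ observations, and let $\hat q_i=E_iQ$. If $P_n\in O_n$ and $n\le i\le2n$, every limit point of $P_i$ is at least $P/2$, so it lies in $\mathcal P$. By sequential compactness the hypotheses hold uniformly over almost all such data. That is,
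$$\hat\beta_i=\beta(P_i)+o(1),\qquad \|\hat\Sigma_i\|\le C/n,\qquad i\hat\Sigma_i\succeq S(P_i)-o(1)I. \tag{5}$$

Fix $c$ and put $u=A_q^{-1}c$. By scaling, assume $\|u^t\psi_b\|<1/2$. Let $k=\lfloor\varepsilon n\rfloor$ and $f_i=u^t\psi_{\hat\beta_i}$. By (5), $\hat\beta_i=b+O(\varepsilon)+o(1)$ for $n\le i\le n+k$. So $\|f_i\|\le1/2$ when $\varepsilon$ is small and $n$ is large.

Define a law $\mathbb P^*$ for the data as follows. The first $n$ observations follow $\mathbb P(\,\cdot\mid P_n\in O_n)$. For $n\le i<n+k$, the next observation has density $1+f_i-\hat q_if_i$ with respect to $\hat q_i$. The density of $\mathbb P^*$ with respect to $\mathbb P(\,\cdot\mid P_n\in O_n)$ is then at most $2^k$. Put
$$r_i=E_i\big[(1+|\beta(Q)|^2)1\{Q\notin U\}\big].$$
By (4), $E^*r_i\le2^ke^{-\delta n}$, which is exponentially small if $\varepsilon<\delta$.

Under $\mathbb P$ the sequence $\hat\beta_i$ is a martingale, and $z_{i+1}$ has law $Q$ given $Q$ and the past. Therefore
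$$E^*(\hat\beta_{i+1}-\hat\beta_i\mid z_1,\ldots,z_i)=E_i\big[\{\beta(Q)-\hat\beta_i\}\,Qf_i\big]. \tag{6}$$
Since $Q\psi_{\beta(Q)}=0$, we have $Qf_i=u^t\bar A\{\beta(Q)-\hat\beta_i\}$. Here $\bar A$ is the average of $Qa_{b'}$ over $b'$ in the segment from $\hat\beta_i$ to $\beta(Q)$.

Given $\tau>0$, choose $U$ and then $\varepsilon<\min(\delta,\tau)$ so small that, for $Q\in U$ and large $n$,
$$\|\bar A-A_q\|\le\tau,\qquad |Q\psi_b|\le\tau,\qquad |Q(\psi_bf_i)-B_qu|\le\tau.$$
Then (6) equals $\hat\Sigma_ic+O(\tau/n+r_i)$, and
$$E^*\{\psi_b(z_{i+1})\mid z_1,\ldots,z_i\}=B_qu+O(\tau+r_i).$$
On the other hand, (5) and a Taylor expansion of the estimating equation give
$$\hat\beta_{n+k}-\hat\beta_n=\frac1n\sum_{i=n}^{n+k-1}A_P^{-1}\psi_b(z_{i+1})+O(\varepsilon^2)+o(1).$$
Take expectations, compare with the sum of (6), and divide by $k/n$:
$$\frac1k\sum_{i=n}^{n+k-1}E^*(n\hat\Sigma_i)\,c=A_P^{-1}B_qA_q^{-1}c+O(\tau)+o(1).$$
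Multiply by $c^t$ and use the last part of (5). Letting $n\to\infty$ and then $\tau\to0$ proves (3), by continuity of $S$. For a sandwich prior, $i\hat\Sigma_i=S(P_i)+o(1)$, and equality follows. ∎

### S2. Proof of Theorem 1

Work on a compact time interval. Let $q'\in M$ have finite divergence from $P_t$, and put $r=dP_t/dq'$ and $h=\dot g_t-P_t\dot g_t$. Then
$$\frac d{dt}\mathrm{KL}(P_t\|q')=q'(h\,r\log r)=q'\{h\,(r\log r-r+1)\}+(P_t-q')\dot g_t.$$
Since $r\log r-r+1\ge0$, the first term on the right is at most $\|h\|\,\mathrm{KL}(P_t\|q')$ in absolute value. In particular, $\log\{1+D(P_t)\}$ is Lipschitz in $t$.

Suppose that, whenever $D(P_t)$ is small, some projection $q'$ of $P_t$ satisfies
$$(P_t-q')\dot g_t\le C\,D(P_t). \tag{7}$$
The upper right derivative of $D(P_t)$ is then at most $C'D(P_t)$. As $D(P_0)=0$, Gronwall's inequality gives $D(P_t)=0$, and so $P_t\in M$, for $t\ge0$.

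It remains to check (7). Write $P=P_t$. By Lemma 1, $\beta(q')=\beta(P)$, so $(P-q')V_u(P)=0$. This proves (a), since $-V_u=V_{-u}$.

For (b), put $\Delta=B_{q'}A_{q'}^{-1}-B_PA_P^{-1}$. Taking $c=A_Pu$ in (3) gives $u^t\Delta A_Pu\ge0$. By (1),
$$(P-q')W_u(P)=-u^t\Delta A_{q'}u=-u^t\Delta A_Pu+u^t\Delta(A_P-A_{q'})u.$$
The last term is $O(\|P-q'\|_{\rm TV}^2)$, which is $O\{D(P)\}$ by Pinsker's inequality. This proves (b). For a sandwich prior $u^t\Delta A_Pu=0$, so (7) also holds for $-W_u$, proving (c). ∎

### S3. Invariant sets

Let $F$ be a nonempty closed subset of a Banach space $\mathcal E$. A smooth vector field $X$ *preserves* $F$ if its forward trajectories from $F$ stay in $F$. By a theorem of Brezis (1970), see also Martin (1973), this holds if and only if, for each $g\in F$, the vector $X(g)$ lies in the closed cone
$$T_F(g)=\{h:\operatorname{dist}(g+th,F)=o(t)\text{ as }t\downarrow0\}.$$
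So a smooth pointwise limit of preserving fields preserves $F$. A sum of preserving fields does too, as one sees by composing their flows.

Write $[X,Y]=DY\,X-DX\,Y$. For a family of fields, let $\mathcal L(g)$ be the span of the values at $g$ of the fields and their iterated brackets. The next lemma adapts classical arguments of Chow (1939), Bony (1969) and Krener (1974).

**Lemma 2.** *Suppose a family of smooth fields preserves $F$, and $\mathcal L(g)$ is dense in $\mathcal E$ for every $g\in F$.*

*(a) If the negatives of the fields also preserve $F$, then $F=\mathcal E$.*

*(b) In any case, $\Lambda F$ has nonempty interior for every bounded linear surjection $\Lambda:\mathcal E\to\mathbb R^d$.*

*Proof.* (a) If $\pm X$ and $\pm Y$ preserve $F$, the commutator of their flows at time $\sqrt t$ shows that $\pm[X,Y]$ does. Hence $\mathcal L(g)\subset T_F(g)$, and so $T_F(g)=\mathcal E$ for all $g\in F$. Every constant field therefore preserves $F$.

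(b) Consider maps $\Psi(t_1,\ldots,t_j)$ obtained by starting at a fixed point of $F$ and following $j$ fields of the family for positive times. Their values lie in $F$. Choose $\Psi$ and $t^0$ to maximize the rank $r$ of the derivative of $\Lambda\Psi$. If $r=d$, we are done.

Otherwise, the constant rank theorem gives a smooth function $\chi$ with nonzero gradient such that $\chi(\Lambda\Psi(t))=0$ near $t^0$. Follow any further fields $X_1,\ldots,X_l$ of the family for small times $s\ge0$, obtaining $\Psi'(t,s)$. Near $(t^0,0)$, the $t$-derivatives of $\Lambda\Psi'$ have rank $r$. By maximality and continuity, their span contains the $s$-derivatives.

We can therefore move $s$ to zero along a segment while adjusting $t$ to keep $\Lambda\Psi'$ fixed. Thus $\chi(\Lambda\Psi'(t^0,s))=0$ for small $s\ge0$. Differentiating at $s=0$ gives $X_1\cdots X_l(\chi\circ\Lambda)=0$ at $\Psi(t^0)$. So the nonzero functional $D(\chi\circ\Lambda)$ annihilates $\mathcal L(\Psi(t^0))$, contradicting density. ∎

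### S4. Necessity in Theorem 2

Fix a positive $q\in M$, and put $\mathcal E=\mathcal V$ and $F=\{g\in\mathcal V:q_g\in M\}$. Regard $V_u$ and $W_u$ as smooth fields on $\mathcal V$ by evaluating them at $q_g$. By Theorem 1, the fields $\pm V_u$ and $W_u$ preserve $F$, and for a sandwich prior so does $-W_u$. The constant fields $\pm1$ also preserve $F$.

We add further preserving fields and show that $\mathcal L(g)$ is dense. Both conclusions then follow from Lemma 2. Property (2) extends from positive $q$ to all $q\in M$ by continuity of $q\mapsto q_g$.

Let $\mathcal V_0=\mathcal H_2$ for the identity link and $\mathcal V_0=C(\mathcal X)$ otherwise. Let $\mathcal V_1=\mathcal V_0+y\mathcal H_1$. This closed subspace contains all entries of $\psi_b$ and $a_b$.

*Step 1: density modulo $\mathcal V_1$.* The derivative of $\beta$ along $V_u$ is $A^{-1}Bu$. So the field $\tilde V_v=\sum_j(B^{-1}Av)_jV_{e_j}$ moves $\beta$ with constant velocity $v$. It takes values in $\mathcal V_1$, and brackets formed with it have their values in $\mathcal L(g)$.

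If a field $X$ equals $h(\beta)$ modulo $\mathcal V_1$, then $[\tilde V_v,X]$ equals $\partial_vh(\beta)$ modulo $\mathcal V_1$. Starting from $W_u$, we obtain every $b$-derivative of $(u^t\psi_b)^2$ at $\beta$. By analyticity, a functional that annihilates these derivatives annihilates $(u^t\psi_b)^2$ for all $b$. Hence $\mathcal L(g)+\mathcal V_1$ is dense in $\mathcal V$.

Since $V_u=(u^tx)y$ modulo $\mathcal V_0$, it remains to show that the closure of $\mathcal L(g)$ contains $\mathcal V_0$. To do this we follow a flow to a limit in which nonzero outcomes are rare.

*Step 2: the rare-outcome limit.* Let $\lambda_y$ be the measure on $\mathcal X$ obtained by restricting $e^gq$ to outcome $y$. Each $\lambda_y$ has full support.

For $0<\varepsilon\le1$, write $\beta(q_{g+y\log\varepsilon})$ as $\varepsilon\theta$ for the identity link, and as $\theta+(\log\varepsilon)e_1$ otherwise. The fitted mean is then $\varepsilon\eta(x^t\theta,\varepsilon)$, where
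$$\eta(t,\varepsilon)=t,\qquad e^t\qquad\text{or}\qquad Re^t/(1+\varepsilon e^t).$$
The estimating equation becomes
$$\sum_{y\ge1}y\,\varepsilon^{y-1}\lambda_y(x)=\sum_{y\ge0}\varepsilon^y\lambda_y\{x\,\eta(x^t\theta,\varepsilon)\}.$$
At $\varepsilon=0$ this reads $\lambda_1(x)=\lambda_0(x\eta)$. It has a unique nondegenerate root, because $\lambda_1(x)$ is interior to the convex cone generated by $\mathcal X$. So $\theta(\varepsilon,g)$ is smooth on $[0,1]\times\mathcal V$.

Let $V_u(\varepsilon,g)$ and $W_u(\varepsilon,g)$ denote the fields evaluated at $g+y\log\varepsilon$. They extend smoothly to $\varepsilon=0$, with
$$V_u(\varepsilon,g)=(u^tx)(y-\varepsilon\eta),\qquad W_u(0,g)=(u^tx)^2y^2.$$
For the second formula, note that $A^{-1}a_\beta$ is smooth at $\varepsilon=0$, since any factor $\varepsilon$ cancels, while $B$ vanishes there.

Define $\Gamma_\varepsilon(g)$ by
$$\partial_\varepsilon\Gamma_\varepsilon=-\eta\{x^t\theta(\varepsilon,\Gamma_\varepsilon),\varepsilon\},\qquad \Gamma_1(g)=g.$$
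Then $\Gamma_\varepsilon(g)+y\log\varepsilon$ is the flow of $V_{e_1}$ at time $\log\varepsilon$. By the estimating equation, the vector $\sum_y\varepsilon^y\lambda_y(x)$ is constant along it.

We claim that the solution extends to $\varepsilon=0$. For the identity link, $\Gamma_\varepsilon(g)=g+x^tv(\varepsilon)$. The conserved vector is interior to the cone, so it determines $v(\varepsilon)$ as a continuous function on $[0,1]$.

For the other links, $\eta>0$. So as $\varepsilon$ decreases, all the $\lambda_y$ are multiplied by a common function of $x$ that is at least 1. The mass of $\lambda_0$ is bounded by conservation, and $\lambda_y\le C\lambda_0$ by positivity. The measures therefore stay in a weakly compact set of fully supported measures. On that set $\theta$ is continuous, jointly with $\varepsilon$, and hence bounded. So $\partial_\varepsilon\Gamma_\varepsilon$ is bounded, which proves the claim.

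Thus $\Gamma_\varepsilon(g)$ is smooth on $[0,1]\times\mathcal V$, and each $\Gamma_\varepsilon$ is a diffeomorphism onto an open set. Since $\Gamma_0(g)-g\in\mathcal V_0$, its derivative maps $\mathcal V_0$ onto itself. The derivative also fixes the constants.

*Step 3: fields obtained in the limit.* Write $\Gamma^*X=(D\Gamma)^{-1}X\circ\Gamma$. The flow of $V_{e_1}$ preserves $F$ in both directions. So for $\varepsilon>0$, the fields $\Gamma_\varepsilon^*V_u(\varepsilon,\cdot)$ and $\Gamma_\varepsilon^*W_u(\varepsilon,\cdot)$ preserve $F$, with the same signs allowed as for $V_u$ and $W_u$. Taking limits, this is also true at $\varepsilon=0$.

Taking limits of difference quotients, both signs of
$$\partial_\varepsilon\,\Gamma_\varepsilon^*V_u(\varepsilon,\cdot)\big|_{\varepsilon=0}=\Gamma_0^*Y_u,\qquad Y_u=\big(\partial_\varepsilon V_u+[-\eta,V_u]\big)\big|_{\varepsilon=0},$$
preserve $F$. We add $\Gamma_0^*W_u(0,\cdot)$ and $\pm\Gamma_0^*Y_u$ to our family.

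From now on $\varepsilon=0$, and $\eta$ and $\eta'$ are evaluated at $x^t\theta$. Put
$$J=\lambda_1(xx^t),\qquad \tilde A=\lambda_0(xx^t\eta').$$
The constant field $V_u=(u^tx)y$ leaves $\lambda_0$ fixed and moves $\theta$ with velocity $\tilde A^{-1}Ju$. Therefore
$$Y_u=\eta'\,x^t\tilde A^{-1}Ju-\eta\,x^tu\ \in\mathcal V_0.$$

*Step 4: these fields fill $\mathcal V_0$.* Let $\nu$ be a signed measure on $\mathcal X$ with $\nu(1)=0$. Suppose it annihilates, at $\Gamma_0(g)$, the $Y_u$ and all their iterated brackets with the constant fields $(v^tx)^2y^2$. By the Hahn–Banach theorem, it suffices to show that $\nu$ annihilates $\mathcal V_0$.

These brackets are the derivatives of $Y_u$ in the directions $py^2$, $p\in\mathcal H_2$. By analyticity, $\nu(Y_u)=0$ after every small shift in those directions. Such a shift fixes $\lambda_0$ and multiplies $\lambda_1$ by $e^p$.

The derivative $p\mapsto\lambda_1(p\,xx^t)$ is injective, and $\dim\mathcal H_2=\dim\mathcal J$, where $\mathcal J=\operatorname{span}\{xx^t:x\in\mathcal X\}$. So $J$ ranges over an open subset of $\mathcal J$. On that subset,
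$$Jw=\nu(x\eta),\qquad w=\tilde A^{-1}\nu(x\eta'). \tag{8}$$
The quantities $\theta$, $w$ and $\nu(x\eta)$ depend on $J$ only through $Je_1=\lambda_1(x)$. Hence $Nw=0$ for every $N\in\mathcal J$ with $Ne_1=0$.

In other words, every finitely supported signed measure that annihilates $\mathcal H_1$ annihilates $(w^tx)\mathcal H_1$. So $(w^tx)\mathcal H_1\subset\mathcal H_1$, and irreducibility gives $w=\kappa(\theta)e_1$. Equation (8) now says that, on an open set of $\theta$,
$$\nu(x\eta')=\kappa\,\lambda_0(x\eta'),\qquad \nu(x\eta)=\kappa\,\lambda_0(x\eta). \tag{9}$$

For the identity link, the first equation and $\nu(1)=0$ give $\kappa=0$. The second gives $\nu(xx^t)\theta=0$ on an open set, so $\nu$ annihilates $\mathcal H_2$.

For the other links, (9) says that $\nu(e^{x^t\theta})/\lambda_0(e^{x^t\theta})$ has zero gradient. By uniqueness of Laplace transforms, $\nu$ is a multiple of $\lambda_0$. Since $\nu(1)=0$, we get $\nu=0$. ∎

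### S5. Sufficiency in Theorem 2

This argument applies to any loss in Section 2.1 and any nonempty closed $M$ that satisfies (2) and has $M\cap\mathcal P$ dense in it. It uses the change of variables method of Castillo and Rousseau (2015).

*The prior.* Near any $b^*$, each entry of $\psi_b$ has an expansion $\sum_\alpha(b-b^*)^\alpha c_\alpha$ with $c_\alpha\in\mathcal V$ and $\|c_\alpha\|\le Cr^{-|\alpha|}$. The functions $(r/2)^{|\alpha|}c_\alpha$ have summable norms. For $|b-b^*|_\infty\le r/4$, the coefficients of the expansion in these functions have bounded $\ell^1$ norm.

Pool and rescale countably many such lists, together with a countable dense subset of $\mathcal V$. We obtain functions $v_j\in\mathcal V$ with dense span and $\sum\|v_j\|<\infty$. Each entry $h$ of $\psi_b$ can be written as $\sum h_jv_j$, with $|h|_1=\sum|h_j|$ locally bounded in $b$.

Let $G=\sum\zeta_jv_j$, with independent standard Laplace variables $\zeta_j$. Independently, let $Q_0$ give positive probability to each point of a countable dense subset of $M\cap\mathcal P$. Let $\pi_1$ be the law of $Q=(Q_0)_G$, and let
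$$d\pi\propto(1+|\beta(Q)|^2)^{-1}d\pi_1.$$
By (2), both have support $M$.

*The posterior under $\pi_1$.* Given $Q_0$, the likelihood of $G$ is
$$L(G)=\exp[n\{P_nG-\log Q_0(e^G)\}].$$
It is integrable for every data set. To see this, let $\omega_j(r)$ be the modulus of continuity of $v_j$. Full support of $Q_0$ gives $L(G)\le C_r^n\exp\{n\sum|\zeta_j|\omega_j(r)\}$, and $\sum\omega_j(r)\to0$ as $r\to0$.

Shifting the Laplace variables by $th_j$ changes their law by a density between $e^{-|t||h|_1}$ and $e^{|t||h|_1}$. Comparing the integrals of $L(G+th)$ and $L(G)$ therefore gives
$$\Big|\log E\Big(\exp\big[n\{tP_nh-\log Q(e^{th})\}\big]\ \Big|\ \text{data}\Big)\Big|\le|t|\,|h|_1. \tag{10}$$
This holds for each $Q_0$, and so for any posterior weights on $Q_0$. By Hoeffding's lemma,
$$E\big(e^{nt(P_n-Q)h}\mid\text{data}\big)\le\exp\big(nt^2\|h\|^2/2+|t|\,|h|_1\big). \tag{11}$$

Let $P_n\to P\in\mathcal P$. By (11) and finite approximation, $Qh$ is close to $Ph$ uniformly over any compact subset of $\mathcal V$, apart from exponentially small posterior probability. Apply this to the entries of $\psi_b$, $a_b$ and $\psi_b\psi_b^t$ for $b$ near $\beta(P)$.

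Write $\tilde\beta=\beta(P_n)$, and write $Q\psi_{\tilde\beta}=\bar A\{\beta(Q)-\tilde\beta\}$ as in S1. In the same exponential sense,
$$\beta(Q)\to\beta(P),\qquad \bar A\to A_P,\qquad \operatorname{Cov}_Q(\psi_{\tilde\beta})\to B_P. \tag{12}$$

Take $h=u^t\psi_{\tilde\beta}$ and $t=-n^{-1/2}$ in (10). Since $P_nh=0$,
$$E\big[\exp\{\sqrt n\,Qh-\tfrac12\operatorname{Var}_Q(h)\}\mid\text{data}\big]\to1.$$
By (12) and the uniform integrability supplied by (11), the moment generating function of $\sqrt n\,Q\psi_{\tilde\beta}$ tends to that of $N(0,B_P)$. Multiplying by $\bar A^{-1}$, we see that $\sqrt n\{\beta(Q)-\tilde\beta\}$ tends to $N(0,S(P))$. Its moments converge after restriction to the event where (12) holds within a small fixed tolerance.

*The posterior under $\pi$.* The weight $(1+|\beta(Q)|^2)^{-1}$ is bounded and converges in posterior probability to a positive constant. So it leaves these limits unchanged. It also makes the contribution of the excluded event to the first two moments exponentially small. ∎

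### S6. Proof of Theorem 3

Apply Lemma 1 with $S^\dagger$. Here $A_P$ is constant. For a product distribution $P$ and its projection $q$, inequality (3) says
$$\sum_k(u^t\xi_k)^2\{\sigma_k^2(P)-\sigma_k^2(q)\}\le0,$$
with equality for a sandwich prior. Define
$$W_u^\dagger(P)=\sum_k(u^t\xi_k)^2\{y_k-\phi_k(P)\}^2.$$
Then $(P-q)W_u^\dagger(P)$ differs from the preceding sum by $\sum_k(u^t\xi_k)^2\{\phi_k(P)-\phi_k(q)\}^2=O\{D(P)\}$. So (7) holds. Tilts in $\mathcal V^\dagger$ preserve the product form, and Theorem 1 follows with $W_u^\dagger$ for $W_u$.

Modulo constants, $V_v$ is the constant field $\sum_k(v^t\xi_k)y_k$. Bracketing it $j\ge1$ times with $W_{e_1}^\dagger$ gives, modulo constants,
$$-2\sum_k(v^t\xi_k)^j\,\kappa_{j+1,k}\,y_k,$$
where $\kappa_{j+1,k}$ is the cumulant of order $j+1$ of $y_k$.

For $j\ge K-1$ the polynomials $v\mapsto(v^t\xi_k)^j$ are linearly independent, since no two $\xi_k$ are proportional. Hence $y_k\in\mathcal L(g)$ if $\kappa_{j+1,k}\ne0$ for some $j\ge K-1$. Such a $j$ exists: the cumulant generating function is analytic with a bounded nonconstant derivative, so it is not a polynomial. The fields $W_u^\dagger$ supply the quadratic terms. Thus $\mathcal L(g)=\mathcal V^\dagger$, and Lemma 2 gives necessity.

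For sufficiency, repeat S5 with $\mathcal V^\dagger$, which contains the entries of $\psi_b$ and $a_b$. For product $Q$, the matrix $\operatorname{Cov}_Q(\psi_b)=\sum_k\sigma_k^2(Q)\xi_k\xi_k^t$ is a continuous function of the expectations of $\mathcal V^\dagger$. So (12) holds with the meat of $S^\dagger(P)$ in place of $B_P$. The rest is unchanged. ∎

### S7. Proof of Theorem 4

It suffices to show that, for almost every $P$, the projection satisfies $\beta(q)=\beta(P)$ and (3). By taking limits, every $P\in\mathcal P$ then has some projection with these properties. That is all that S2 and S4 use.

For $p$ in the open simplex, define the convex functions
$$h_n(p)=n^{-1}\log E\,e^{np\cdot\log Q},\qquad h(p)=\max_{q\in M}\,p\cdot\log q.$$
By Laplace's principle and convexity, $h_n\to h$ locally uniformly. Let $\vartheta$ be the vector $\log Q$, centered to sum to zero. Derivatives below are taken within the simplex. Then $\nabla^2h_n(p)=n\operatorname{Cov}_p(\vartheta)$, where the covariance is under the posterior proportional to $e^{np\cdot\log Q}d\pi$.

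The centered logarithm of any projection of $p$ is a subgradient of $h$. So where $h$ is differentiable, the projection $q(p)$ is unique. Sampling from such a $p$ gives $\hat\beta\to\beta(q(p))$ and $\hat\Sigma\to0$. The coverage assumption therefore forces
$$\beta(q(p))=\beta(p)\qquad\text{for almost every }p. \tag{13}$$

By Alexandrov's theorem [Rockafellar and Wets (1998), Theorem 13.51], at almost every $P$ the function $h$ has a second-order expansion with Hessian $H$, and
$$\partial h(p)\subset\vartheta_0+H(p-P)+o(|p-P|).$$
Fix such a $P$ satisfying (13), with projection $q$. Let $L$ be the derivative of $\beta$ with respect to $\vartheta$ at $q$. Its column for the point $z$ is $q(z)A_q^{-1}\psi_\beta(z)$.

Differentiating (13) gives $LHv=A_P^{-1}\sum_z\psi_\beta(z)v_z$ whenever $\sum_zv_z=0$. The rows of $L$ sum to zero, so
$$LHL^t=A_P^{-1}B_qA_q^{-1}. \tag{14}$$

*The average posterior variance.* Let $\mathcal B_r$ be the ball of radius $r$ about $P$. Let $w_r$ be a smooth probability density on it, obtained by rescaling a fixed one. Integration by parts gives
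$$\int w_r\nabla^2h_n=\int h_n\nabla^2w_r\to H$$
as $n\to\infty$ and then $r\to0$. The same argument shows that $\int_{\mathcal B_{3r}}\operatorname{tr}\nabla^2h_n$ is bounded in $n$.

For $p$ in the closure of $\mathcal B_{3r}$, all projections lie in an open ball $|\vartheta-\vartheta_0|<Cr$. By compactness, the complement of this ball contributes an exponentially small amount to the posterior second moments of $\beta$ and $\vartheta$, uniformly in $p$. On the ball, $\beta-L\vartheta$ has Lipschitz constant $O(r)$. Hence
$$n\operatorname{Var}_p(c^t\beta)=c^tL\,\nabla^2h_n(p)\,L^tc+O(r)\operatorname{tr}\nabla^2h_n(p)+o(1).$$

Draw $P'$ from $w_r$, and then draw the data from $P'$. The probability that $P_n$ equals a lattice point $p$ is $w_r(p)+o(1)$ times the volume of a lattice cell, uniformly in $p$. Moving $p$ within a cell changes the posterior density on the ball by a factor $1+O(r)$. So sums may be replaced by integrals. For $X_n=n\,c^t\hat\Sigma c\,1\{P_n\in\mathcal B_{2r}\}$ this gives
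$$\limsup_{r\to0}\,\limsup_{n\to\infty}E X_n\le c^tLHL^tc. \tag{15}$$

*The bound from coverage.* Let $c\neq0$, and let $s_r^2$ be the minimum of $c^tS(p)c$ over the closure of $\mathcal B_r$. By the multinomial Bernstein–von Mises theorem, the conditional law of $\sqrt n\,c^t\{\beta(P')-\beta(P_n)\}$ given the data is asymptotically Normal, with variance at least $s_r^2$.

So the conditional probability that the interval contains $c^t\beta(P')$ is at most
$$2\Phi\big(1.96\sqrt{X_n}/s_r\big)-1+o_p(1).$$
By Fatou's lemma, the overall coverage has lower limit at least 0.95. The displayed function of $X_n$ is concave and strictly increasing, so Jensen's inequality gives $\liminf EX_n\ge s_r^2$. With (14) and (15), this proves (3). ∎

### S8. Proof of Theorem 5

Use Steps 2 and 3 of S4 with $\mathcal E=\mathcal V_1$, omitting the fields $W_u$. Consistency alone shows that both signs of $V_u$, $\Gamma_0^*V_u(0,\cdot)$ and $\Gamma_0^*Y_u$ preserve $F$.

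In Step 4, take brackets with the constant fields $(v^tx)y$ instead. Then (8) holds after all small linear tilts of $\lambda_1$, and these move $\theta$ over an open set. Since $\eta'=\eta$, equation (8) reads $(J-\tilde A)w=0$. The estimating equation gives $(J-\tilde A)e_1=0$.

Suppose $J=\tilde A$ for all these tilts. Then the natural exponential families generated by $\lambda_0$ and $\lambda_1$ have the same variance function on an interval. The Legendre transforms of their cumulant functions therefore differ there by an affine function, so $\lambda_1$ is a linear tilt of $\lambda_0$. This contradicts nonlinearity of the log odds of $q$, which tilting by $\mathcal V_1$ preserves.

Hence $J\ne\tilde A$ on some open set of $\theta$. Since $m=2$, there $w$ is a multiple of $e_1$. So (9) holds and $\nu=0$. Thus $\mathcal L(g)$ is dense in $\mathcal V_1$, and Lemma 2(a) completes the proof. ∎
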